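# Exact Identification at Every Sampling Period for Generic Non-minimal Flows on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two continuous-time systems are aliases when their sampled flows coincide. Known sampling theorems exclude aliases by a Nyquist-type bound, under spectral assumptions on the Koopman generator. We prove that a $C^\infty$-generic vector field on a closed connected manifold of dimension at least two has no smooth alias at any sampling period, provided that some orbit is not dense. One equilibrium or closed orbit suffices, and no hyperbolicity or spectral assumption is made. The proviso can be dropped on tori, on manifolds of nonzero Euler characteristic, on orientable three-manifolds, and whenever the period is fixed in advance. We also treat generic inward-pointing systems on a ball in $\mathbb R^n$, $n\ge2$, whose limit sets are equilibria or closed orbits. These have aliases exactly when all trajectories converge to one equilibrium with a non-real eigenvalue.

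**Index Terms.** System identification, system aliasing, sampling period, generic dynamics.

## I. Introduction

Differential equations are usually identified from snapshots taken at a fixed period $T$. Even perfect data reveal only the time-$T$ map of the flow. Before choosing an algorithm, one therefore needs to know whether this map determines the vector field.

For linear systems the obstruction is the multivalued matrix logarithm [1], [2]. Zeng, Yue, Mauroy, Gonçalves and Yuan [3] carried this analysis over to nonlinear systems. They assume enough Koopman eigenfunctions, or an invariant subspace on which the generator is bounded, and obtain a critical sampling period from the imaginary part of the spectrum. This leaves open whether a typical nonlinear system has a critical sampling period at all.

We answer this question with every smooth vector field admitted as a competitor. Throughout, the dimension is at least two and "generic" refers to Baire category in the $C^\infty$ topology.

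1. On a closed connected manifold, a generic system with at least one non-dense orbit is determined by its time-$T$ map **for all $T>0$ simultaneously**. For a period fixed in advance, the condition on orbits is unnecessary (Theorem 3). On many manifolds it can be dropped altogether (Corollary 1).
2. On a trapping ball in $\mathbb R^n$, consider generic systems whose limit sets are equilibria or closed orbits. Aliasing occurs exactly for those with a globally attracting equilibrium that has a non-real eigenvalue (Theorem 2). This covers generic planar systems on a trapping disk.

The closest work in dynamics concerns symmetries. Palis [4] showed that few diffeomorphisms embed in a flow. Kopell [5] proved that centralizers are typically trivial on the circle, and Sad [6] and Palis and Yoccoz [7] did so under hyperbolicity assumptions. Results without hyperbolicity were obtained in the $C^1$ topology by Bonatti, Crovisier and Wilkinson [8] and, for vector fields, by Leguil, Obata and Santiago [9]. These results do not settle aliasing. A time-$T$ map is not a generic diffeomorphism, and an alias need not commute with the true vector field.

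Our treatment of connecting orbits follows the idea of [5]–[7], which is to destroy the match between rigid structures at the two ends of an orbit. Using an invariant object to design the perturbation that destroys it goes back to Thom's argument on first integrals; see [10]. Two further ingredients replace hyperbolicity and the closing lemma. One is a differential constraint that holds along almost every wandering orbit. The other is a countability lemma for smooth eigenfunctions.

Section II formulates the problem, and Section III reduces it to eigenfields. Sections IV and V treat transient and recurrent dynamics. Section VI gives examples, and Section VII concludes.

### A. Notations

The flow of $f$ is $S_f^t$, or simply $S^t$. We write $v(u)$ for the derivative of a function $u$ along $v$, so the Koopman generator is $Lu=f(u)$. The Lie bracket is $[f,v]$, and $j^l$ denotes the $l$-jet. The bivector $v\wedge f$ vanishes exactly where $v$ and $f$ are linearly dependent. Norms refer to a fixed Riemannian metric, and smooth means $C^\infty$.

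## II. Problem Formulation

### A. A motivating example

The rotating rod of [3] is the system $\dot z=(a+i\omega)z$ on $\mathbb C$. Replacing $\omega$ by $\omega+2\pi/T$ leaves the samples unchanged. Here the alias differs from the system by a circle symmetry.

There is a second mechanism. Consider
$$\dot x=-x+c\,e^{-1/(2y^2)}\cos\frac{\pi}{Ty^2},\qquad \dot y=-y^3,$$
where the term multiplying $c$ is extended smoothly by zero at $y=0$. For $y\neq0$, the variable $\zeta=1/(2y^2)$ satisfies $\dot\zeta=1$. Hence
$$x(T)=e^{-T}x(0)+c\,e^{-T-\zeta(0)}\int_0^T\cos\frac{2\pi(\zeta(0)+s)}{T}\,ds=e^{-T}x(0).$$
All values of $c$ give the same samples. Thus the non-oscillating system with $c=0$ has arbitrarily close smooth aliases at every sampling period, and they do not commute with it. Both mechanisms must be excluded.

### B. Definitions

The state space $\mathcal M$ is compact, connected and of dimension $n\ge2$. It is either a closed manifold or a domain in $\mathbb R^n$ with smooth boundary. Let $\mathfrak X$ be the space of smooth vector fields on $\mathcal M$ that point strictly inward along the boundary, if there is one. It carries the $C^\infty$ topology. A property is *generic* if it holds on a residual subset of $\mathfrak X$.

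**Definition 1 (System alias).** A smooth vector field $g$ is a *$T$-alias* of $f\in\mathfrak X$ if $S_g^T=S_f^T$ on $\mathcal M$ and $g\ne f$ somewhere on $\mathcal M$. When $\mathcal M\subset\mathbb R^n$, the field $g$ is defined on $\mathbb R^n$, and its trajectories may leave $\mathcal M$ between samples.

This is the notion of [3], with the aliasing space enlarged to all smooth fields.

A *critical element* is an equilibrium or a closed orbit. An orbit is *full* if it exists in $\mathcal M$ for all $t\in\mathbb R$. A *connecting orbit* is a full non-critical orbit whose two limit sets, called its *ends*, are critical elements, possibly equal.

A point is *wandering* if it has a neighborhood $B$ with $S^t(B)\cap B=\emptyset$ for all large $t$. The other points form the closed set $\Omega$. A point $x$ is *recurrent* if $S^{t_j}x\to x$ for some $t_j\to\infty$. A flow is *minimal* if every orbit is dense.

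## III. Analysis of System Aliasing Using Eigenfields

### A. Fourier decomposition of an alias

**Definition 2 (Eigenfield).** A complex vector field $v$ is an *eigenfield* of $f$ with *frequency* $\beta\in\mathbb R$ if $[f,v]=i\beta v$. Equivalently, $(S^t)^*v=e^{i\beta t}v$.

**Lemma 1 (Decomposition).** *If $g$ is smooth and $S_g^T=S_f^T$, then $g=\sum_{j\in\mathbb Z}v_j$ in $C^\infty$ on $\mathcal M$, where $v_j$ is a smooth eigenfield of frequency $2\pi j/T$.*

*Proof.* The field $g$ is invariant under $S_g^T=S_f^T$. Hence $g_t=(S_f^t)^*g$ is smooth and $T$-periodic in $t$, and $\partial_tg_t=[f,g_t]$. Let $v_j$ be its Fourier coefficients. ∎

Most of our perturbations are time changes $f/\rho$ with $\rho>0$. If $w$ is an eigenfield of $f/\rho$ with frequency $\beta$, then
$$[f,w]=i\beta\rho\,w-\rho^{-1}w(\rho)\,f.\tag{1}$$

### B. Generic systems

Fix a countable set $\mathcal T\subset(0,\infty)$ of prescribed periods, possibly empty.

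**Lemma 2 (Persistence).** *A generic $f$ has the following property. Let $v$ be a smooth eigenfield of frequency $\beta$, and let $k\ge1$ and $\delta>0$. Then every $f'$ in some neighborhood of $f$ has a $C^k$ eigenfield $w$, of frequency $\beta'$, with*
$$\|w-v\|_{C^k}+|\beta'-\beta|\le\delta .$$
*If $(f,v,\beta)$ satisfies one of the following conditions, then $(f',w,\beta')$ can be chosen to satisfy the same one:*

- *(a) $v\wedge f\equiv0$;*
- *(b) $\mathcal M$ is closed, $v$ is real, $\beta=0$ and $S_v^{2\pi}=\mathrm{id}$;*
- *(c) $\beta=2\pi j/T$, for given $j\in\mathbb Z$ and $T\in\mathcal T$.*

*Proof.* Fix one of these countably many conditions, or none. Let $W$ belong to a countable base of the space of smooth pairs $(v,\beta)$. Let $A_W$ be the set of $f$ that have an eigenpair in $W$ satisfying the condition. The boundary of $\overline{A_W}$ is nowhere dense. Discard all these boundaries.

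For a remaining $f$, choose $W\ni(v,\beta)$ inside the $\delta$-ball about $(v,\beta)$ for the $C^{k+1}$ norm. Then $f$ lies in the interior of $\overline{A_W}$. Every nearby $f'$ is therefore a limit of fields with eigenpairs in $W$. By the Arzelà–Ascoli theorem, a subsequence of these pairs converges in $C^k$. The eigenvalue equation and the chosen condition pass to the limit. ∎

Let $\lambda_i$ be the real parts of the eigenvalues at an equilibrium, or of the nontrivial Floquet exponents of a closed orbit. Call the critical element *nonresonant* if no $\lambda_i$ vanishes and
$$\lambda_j\ne\sum_i m_i\lambda_i\quad\text{for all $j$ and all integers } m_i\ge0\text{ with }\sum_i m_i\ge2.\tag{2}$$

Generically, all critical elements are nonresonant. Indeed, for each bound on the period, the critical elements are hyperbolic and finite in number for an open dense set of fields, by the Kupka–Smale theorem [11]. Each inequality in (2) is an open condition. It can be achieved by a local perturbation that adds a small constant to all the $\lambda_i$.

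Let $\mathcal R$ be the residual set of fields that satisfy Lemma 2, have only nonresonant critical elements, and have simple eigenvalues at their equilibria.

## IV. Sampling Theorem for Transient Dynamics

### A. Time changes in a flow box

Let $x$ have a full non-critical orbit, and put $d=n-1$. Choose coordinates $(s,y)\in(-1,2)\times\Sigma$, with $\Sigma\subset\mathbb R^d$ open, in which $x=(0,0)$ and $f=\partial_s$. An eigenfield then has the form $e^{i\beta s}V(y)$. We write $V=(\alpha,Y)$ for its $s$-component and its $y$-component.

**Definition 3 (Visibility).** An eigenfield is *visible* at $x$ if the $1$-jet at $x$ of $v\wedge f$ or of $\beta v$ is nonzero. Equivalently, $j^1Y(0)\ne0$ or $\beta\,j^1\alpha(0)\ne0$.

Visibility is an open condition on the point, the frequency and the field in the $C^1$ topology.

Fix $\chi\in C_c^\infty(0,1)$ with integral one, and $\eta\in C_c^\infty(\Sigma)$ equal to one near $0$. For a small real polynomial $p(y)$ of degree at most $l$, set
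$$\tau=\eta p,\qquad f_p=\frac{f}{1+\chi(s)\tau(y)}.$$
The time coordinate of $f_p$ is $s$ for $s\le0$ and $s+\tau(y)$ for $s\ge1$. An eigenfield of $f_p$ therefore equals $e^{i\beta s}V^-$ for $s\le0$ and $e^{i\beta s}V^+$ for $s\ge1$, where
$$V^+=H_\tau V^-,\qquad H_\tau(\alpha,Y)=e^{i\beta\tau}(\alpha-Y\cdot\nabla\tau,\;Y).\tag{3}$$
Let $\nu(m)=\binom{m+d}{d}$ be the dimension of the space of polynomials in $y$ of degree at most $m$.

**Lemma 3 (Mismatch).** *Let $f\in\mathcal R$, $k\ge l\ge3$ and $D<\nu(l-3)$. Consider the triples $(\beta,j^lV^-(0),j^lV^+(0))$ that arise, for small $p$, from $C^k$ eigenfields of $f_p$ visible at $x$. Suppose that they lie in the images of countably many smooth maps defined on $\mathbb R^D$. Then no smooth eigenfield of $f$ is visible at $x$.*

*Proof.* The maps $H_p$ act invertibly on $l$-jets at $0$, and $H_{p+q}=H_pH_q$. Thus the derivative of $p\mapsto j^l(H_pV)$ has the same rank as
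$$q\mapsto j^l\big(i\beta q\alpha-Y\cdot\nabla q,\;i\beta qY\big).\tag{4}$$
Suppose that $(V,\beta)$ is visible. We claim that, for a suitable real linear form $\ell\ne0$, the map (4) is injective on polynomials of degree at most $l-2$ divisible by $\ell$. Let $q\neq0$ be such a polynomial. Let $q_0$ be its lowest homogeneous part, of degree $m\ge1$.

- If $\beta\ne0$ and $j^2Y\ne0$, then $qY$ has a nonzero term of degree at most $m+2\le l$.
- If $\beta\ne0$ and $j^2Y=0$, then $q\alpha$ has a nonzero term of degree at most $m+1$, while $Y\cdot\nabla q$ has no such term.
- If $\beta=0$, take a real or imaginary part of $Y$ with nonzero $1$-jet, and let $Y_0$ be its lowest homogeneous part. If $Y_0=cy$, then $Y_0\cdot\nabla q_0=cmq_0\ne0$. Otherwise choose $\ell$ not dividing $Y_0\cdot\nabla\ell$. Write $q_0=\ell^jh$ with $j\ge1$ and $\ell\nmid h$. Modulo $\ell^j$, we have $Y_0\cdot\nabla q_0\equiv j\ell^{j-1}h\,(Y_0\cdot\nabla\ell)\not\equiv0$.

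This proves the claim, so the rank is at least $\nu(l-3)$.

Now regard the $l$-jet of (3) as a system of equations for $p$ and the $D$ parameters. Near each visible solution, the solutions lie in a submanifold of dimension $\nu(l)+D-\nu(l-3)<\nu(l)$. Its projection to the space of polynomials has measure zero. Hence there are arbitrarily small $p$ for which $f_p$ has no $C^k$ eigenfield visible at $x$. Lemma 2 gives the conclusion. ∎

**Lemma 4 (Recovery along an orbit).** *In Lemma 1, suppose that no $v_j$ is visible at a point $x$ with a full non-critical orbit. Then $j^1(g-f)=0$ along that orbit.*

*Proof.* The map $\Psi(s,y)=S^s(0,y)$ is a local diffeomorphism near the axis $\mathbb R\times\{0\}$ and is injective on the axis. The hypothesis gives $\Psi^*g=\alpha(y)\partial_s+O(|y|^2)$. The time-$T$ map of this field sends $(0,y)$ to $(T\alpha(y),y)+O(|y|^2)$. That point has the same image under $\Psi$ as $(T,y)$. Injectivity on the axis gives $\alpha(0)=1$, and local injectivity then gives $\alpha=1+O(|y|^2)$. ∎

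### B. Wandering points

**Proposition 1.** *If $\mathcal M$ is closed and $f\in\mathcal R$, then no smooth eigenfield is visible at a wandering point.*

*Proof.* For a small transversal $\Sigma$ through a wandering point, the map $(s,y)\mapsto S^sy$ embeds $\mathbb R\times\Sigma$ as an open subset of $\mathcal M$. Since visibility is open, it suffices to treat a dense set of points of $\Sigma$.

*Step 1: contraction.* Let $P^t$ be the map induced by $DS^t(y)$ on the normal spaces $T\mathcal M/\mathbb Rf$, and let $\sigma(t)$ be its smallest singular value. We claim that for almost every $y$ there is a sequence $t_j\to+\infty$ with
$$\frac{\sigma(t_j)^2}{|f(S^{t_j}y)|}\to0 .\tag{5}$$
As $f$ is bounded, this also gives $\sigma(t_j)\to0$.

The set $\mathbb R\times\Sigma$ has finite volume in $\mathcal M$. So $|f(S^ty)|\,|\det P^t|$ is integrable in $t$ for almost every $y$. Its logarithmic derivative is $\operatorname{div}f$, which is bounded, and hence it tends to zero. This gives (5) unless $|f(S^ty)|\to0$.

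In that case the orbit converges to an equilibrium. After discarding a null set, we may assume that this equilibrium is a sink. Let $-\lambda$ be the largest real part of its eigenvalues. Then $\sigma(t)=O(e^{-0.9\lambda t})$. The points with $|f(S^ty)|=O(e^{-1.5\lambda t})$ lie in a strong stable manifold of dimension less than $n$ [12]. All other points of the basin satisfy (5). The same reasoning applies as $t\to-\infty$.

*Step 2: a forbidden second derivative.* Fix $l\ge3$ so large that
$$D:=8n\binom{l+d-1}{d-1}+1<\nu(l-3).$$
This is possible because the two sides grow like $l^{d-1}$ and $l^d$.

Consider the fields $e^{i\beta s}V(y)$, with $\beta\in\mathbb R$ and $V\in C^l(\Sigma)$, whose covariant derivatives up to order two are bounded on $\{\pm s\ge1\}$ in the metric of $\mathcal M$. Let $\mathcal V^\pm$ be their complex span. Let $R^\pm(y)$ be the space of $2$-jets at $(0,y)$ of members of $\mathcal V^\pm$.

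The dimensions of $R^\pm(y)$ are lower semicontinuous, so they are locally constant on an open dense set. Take a point $x$ of this set at which (5) holds in both time directions. Such points are dense in $\Sigma$.

Choose unit normal vectors $e_j$ with $|P^{t_j}e_j|=\sigma(t_j)$, and pass to a subsequence so that $e_j\to e^+$. Define $e^-$ likewise in backward time. Choose the coordinates $y$, centered at $x$, so that $\xi=dy_1$ is nonzero on both $e^+$ and $e^-$.

Suppose that $v\in\mathcal V^+$ has zero $1$-jet at $x$ and second derivative $\xi^2\otimes b$ there, with $b\ne0$. Pushing forward by $S^t$ multiplies each summand of $v$ by a constant of modulus one. So the second derivative of $(S^t)_*v$ at $S^tx$ is bounded for $t\ge1$. It equals
$$\xi_t^2\otimes DS^tb,\qquad\text{where }\xi_t=\xi\circ(DS^t)^{-1}.$$
But for some $c>0$ and all large $j$,
$$|\xi_{t_j}|\ge c/\sigma(t_j),\qquad |DS^{t_j}b|\ge c\min\{\sigma(t_j),|f(S^{t_j}x)|\}.$$
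By (5) the second derivative is unbounded, a contradiction. The same holds for $\mathcal V^-$.

*Step 3: counting jets.* By Step 2, deleting the entry $\partial_{y_1}^2v$ is an injective operation on $R^\pm(0)$. Near $0$ the spaces $R^\pm(y)$ form $C^{l-2}$ vector bundles. Hence, for $v\in\mathcal V^\pm$, the entry $\partial_{y_1}^2v(0,y)$ is a linear combination of the other entries of the $2$-jet, with $C^{l-2}$ coefficients that do not depend on $v$.

Substitute $v=e^{i\beta s}V(y)$ and differentiate up to $l-2$ times in $y$. By induction on the number of $y_1$-derivatives, $j^lV(0)$ is a polynomial function of $\beta$ and of those derivatives of $V$ at $0$, of order at most $l$, that contain $\partial_{y_1}$ at most once. These amount to at most $2\binom{l+d-1}{d-1}$ vectors in $\mathbb C^n$.

A $C^l$ eigenfield of $f_p$ on $\mathcal M$ satisfies $e^{i\beta s}V^\pm\in\mathcal V^\pm$. So its triple $(\beta,j^lV^-,j^lV^+)$ is described by $D$ real parameters, and Lemma 3 applies with $k=l$. ∎

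### C. Connecting orbits

**Lemma 5 (Rigidity at a critical element).** *Let $\gamma$ be a nonresonant critical element, let $z\in\gamma$, and let $x$ lie in the stable manifold of $\gamma$. For each $l$ there is $k>l$ such that every $C^k$ eigenfield $w$ defined near $\gamma\cup\{S^tx:t\ge0\}$ satisfies the following.*

- *(i) If $j^1w(z)\ne0$, its frequency lies in a countable set that depends only on $\gamma$.*
- *(ii) If $j^1w(z)=0$, then $j^lw(x)=0$.*

*The same holds for unstable manifolds, with time reversed.*

*Proof.* Let $P$ be the period of $\gamma$, with $P=1$ for an equilibrium. Suppose that $w$ has a first nonzero derivative at $z$, of order $m\le k$. This derivative is a tensor. It is an eigenvector, with eigenvalue $e^{i\beta P}$, of the pullback by $DS^P(z)$. This proves (i).

If $m\ge2$, then $j^{m-1}w$ vanishes along $\gamma$, so the tensor vanishes whenever one of its arguments is $f(z)$. On such tensors the eigenvalues have modulus $e^{P(\sum m_i\lambda_i-\lambda_j)}$ or $e^{P\sum m_i\lambda_i}$, with $\sum m_i=m$. Neither equals one, by (2); for the second, add $\lambda_1$ to both sides of $\sum m_i\lambda_i=0$. Thus $j^1w(z)=0$ forces $j^kw=0$ on $\gamma$.

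It follows that $|j^lw(S^tx)|=O(e^{-(k-l)\kappa t})$ for some $\kappa>0$ independent of $k$. Pulling back an $l$-jet by $S^t$ multiplies its norm by at most $C_l^{t+1}$. Since $w=e^{-i\beta t}(S^t)^*w$ near $x$, statement (ii) follows for large $k$. ∎

**Proposition 2.** *If $f\in\mathcal R$, then no smooth eigenfield is visible at a point of a connecting orbit.*

*Proof.* Take $\Sigma$ so small that the perturbation $f_p-f$ vanishes near both ends and near the half-orbits $t\le0$ and $t\ge1$. Put $D=4(n+n^2)$, and choose $l$ with $\nu(l-3)>D$. Choose $k$ from Lemma 5 for both ends.

For each $\beta$, the jets $j^lV^\pm(0)$ lie in fixed complex vector spaces of dimension at most $n+n^2$. Visible jets occur for only countably many $\beta$. Lemma 3 applies. ∎

### D. Main theorems

**Theorem 1 (Identification of transient dynamics).** *Let $f\in\mathcal R$ and $T>0$, and let $g$ be smooth with $S_g^T=S_f^T$. Then $g=f$ on the stable manifold of each end of each connecting orbit. If $\mathcal M$ is closed, then also $g=f$ at every wandering point.*

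*Proof.* The second statement follows from Proposition 1 and Lemma 4. By Proposition 2 and Lemma 4, $j^1(g-f)$ vanishes on each connecting orbit, and by continuity on its ends. The same is then true of each Fourier component of $g-f$. Apply Lemma 5(ii) to these components. ∎

**Theorem 2 (Aliasing on a ball).** *Let $\mathcal M$ be a closed ball in $\mathbb R^n$, $n\ge2$, and let $f\in\mathcal R$. Assume that every forward limit set, and the backward limit set of every full orbit, is a critical element. Then $f$ has an alias for some period if and only if all trajectories converge to one equilibrium with a non-real eigenvalue. In that case $f$ has an alias for every period.*

*Proof. Sufficiency.* Let $A$ be the Jacobian at the equilibrium. A nonresonant sink is smoothly linearizable [13]. Extending the linearization by the flow gives an embedding $h:\mathcal M\to\mathbb R^n$ with $h_*f=Ax$. An embedding of a closed ball extends to a diffeomorphism of $\mathbb R^n$ [14].

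Since $A$ has a simple non-real eigenvalue, it commutes with a real matrix $J\ne0$ such that $e^{2\pi J}=I$. The pullback by $h$ of $(A+2\pi J/T)x$ is a $T$-alias.

*Necessity.* Let $g$ be an alias. By Theorem 1, some critical element $\gamma$ is not an end of a connecting orbit. Its unstable manifold is then $\gamma$ itself, so its basin is open.

The set $\bigcap_{t\ge0}S^t(\mathcal M)$ of points with full orbits is connected, and it meets this basin only in $\gamma$. It therefore equals $\gamma$. An inward-pointing field on a ball has a zero, so $\gamma$ is an equilibrium $z$ that attracts every trajectory.

Suppose that the eigenvalues of $A=Df(z)$ are all real. From $e^{TA}g(z)=g(z)$ we get $g(z)=0$, and hence $e^{TDg(z)}=e^{TA}$. A matrix with distinct positive eigenvalues has only one real logarithm, so $j^1(g-f)(z)=0$. Lemmas 1 and 5(ii) now give $g=f$, a contradiction. ∎

For $n=2$ the assumption on limit sets is itself generic, by the Kupka–Smale and Poincaré–Bendixson theorems.

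## V. Sampling Theorem for Systems on Closed Manifolds

In this section $\mathcal M$ is closed. By Theorem 1, an alias can differ from $f\in\mathcal R$ only in the interior of $\Omega$. Recurrent points are residual in this interior, because for each $j$ the points that return within distance $1/j$ at some time $t>j$ form an open dense subset of it.

### A. Countability of smooth eigenvalues

For a smooth real function $a$, put $a^t(y)=\int_0^ta(S^sy)\,ds$.

**Definition 4 (Rate).** A complex tensor field $\omega$ on an open set $B$ has *rate* $a$ if
$$\omega(S^ty)=e^{ia^t(y)}\,(S^t)_*\big(\omega(y)\big)\qquad\text{whenever }y,\,S^ty\in B.$$
It is *invariant* if it has rate zero.

Fix $k\ge2$. For a point $x$, we use two sets of smooth real functions.

- $\mathcal A_x$ is the set of rates of $C^k$ functions, vector fields and bivector fields that are defined near $x$ and nonzero at $x$.
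- $\mathcal C_x$ is the vector space of those $a$ for which some real $C^k$ function $u$ near $x$ satisfies $a^t(x)=u(S^tx)-u(x)$ whenever $S^tx$ is sufficiently close to $x$.

If $x$ is recurrent, then $\mathcal C_x$ contains no nonzero constant.

**Lemma 6 (Countability).** *For every smooth $f$, the following holds for $x$ in a residual subset of $\mathcal M$. For each finite-dimensional space $E$ of smooth real functions, $\mathcal A_x\cap E$ lies in countably many cosets of $\mathcal C_x$.*

*Proof.* Fix a countable base of balls. For each basic ball $B$, consider these families of sections over $B$:

1. the $C^k$ fields that have a rate, for each of the three tensor types separately;
2. the invariant differentials $d\theta$ of real $C^2$ functions;
3. the differentials of invariant real $C^1$ functions.

The dimension of the pointwise span of each family is locally constant off a nowhere dense set. Let $x$ avoid all these sets. Then each family on a ball containing $x$ has a frame near $x$ made of its own members.

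*Step 1.* Let $B\ni x$ be basic. We find a neighborhood $B'$ of $x$ with the following property: if $d\theta$ is in the second family and $d\theta(x)=0$, then $\theta$ is constant on the part of the orbit of $x$ in $B'$.

Take a frame $d\theta_j$ of this family on a smaller basic ball $B_1\ni x$. In the expansion $d\theta=\sum c_jd\theta_j$, the $c_j$ are invariant $C^1$ functions on $B_1$ that vanish at $x$.

Next take a frame $dI_j$ near $x$ of the third family on $B_1$. Choose $B'$ so small that the common level set $\mathcal L\subset B'$ of the $I_j$ through $x$ is a connected submanifold. Every invariant $C^1$ function on $B_1$ is constant on $\mathcal L$. Thus $c_j=0$ on $\mathcal L$, and $\theta$ is constant there. Finally, $\mathcal L$ contains the part of the orbit of $x$ in $B'$.

*Step 2.* Let $G_B$ be the additive group of rates of functions $e^{i\theta}$, with $\theta\in C^k(B)$ real. We show that $G_B\cap E$ lies in countably many cosets of $\mathcal C_x$.

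Let $\mathcal H$ be the real span of the corresponding pairs $(a,\theta)$ with $a\in E$. For every pair in $\mathcal H$, the expression $a^t(y)-\theta(S^ty)+\theta(y)$ is locally constant in $y$. In particular, $d\theta$ is invariant if $a=0$. On the set of times $\{t:S^tx\in B'\}$, define
$$m(t)=a^t(x)-\theta(S^tx)+\theta(x).$$
The function $m$ depends linearly on $(a,\theta)$. By Step 1, it vanishes when $a=0$ and $d\theta(x)=0$. So the functions $m$ form a finite-dimensional space.

A member of such a space is determined by its values at a fixed finite set of times. Hence only countably many members take all their values in $2\pi\mathbb Z$. Each generating pair gives such a member, and two pairs with the same $m$ satisfy $a-a'\in\mathcal C_x$.

*Step 3.* For each basic $B\ni x$ and each tensor type, fix a frame $\omega_j$ of the first family near $x$, with rates $a_j$. Suppose that $\omega=\sum c_j\omega_j$ has rate $a$ and $\omega(x)\ne0$. Then $c_j$ has rate $a-a_j$, and some $c_j(x)$ is nonzero. On a smaller basic ball $B_2\ni x$ we can write $c_j/|c_j|=e^{i\theta}$.

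Thus countably many cosets $a_j+G_{B_2}$ cover $\mathcal A_x$. Each of them meets $E$ in a coset of $G_{B_2}\cap E$, or not at all. Step 2 completes the proof. ∎

Apply the lemma with $k=2$ and $E=\mathbb R$ at a countable dense set of recurrent points of $\operatorname{int}\Omega$. We obtain a countable set $\mathcal Z\subset\mathbb R$, depending on $f$, with this property:

**(Z)** Every $C^2$ vector or bivector field on $\mathcal M$ with a constant rate outside $\mathcal Z$ vanishes on $\operatorname{int}\Omega$.

### B. Nonzero frequencies

A vector field is *cohomology-free* if for every smooth function $\chi$ there are a constant $c$ and a smooth function $u$ with $Lu=\chi-c$.

**Proposition 3.** *Suppose that $f\in\mathcal R$ has a smooth eigenfield $v\not\equiv0$ of frequency $\beta\ne0$. Then $f$ is minimal and cohomology-free. Moreover, $\beta T\notin2\pi\mathbb Z$ for all $T\in\mathcal T$.*

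*Proof.* By Proposition 1, the open set $\{v\ne0\}$ lies in $\Omega$. Choose a ball $B$ such that $f$ and $v$ have no zeros on $\overline B$. Unless $v\wedge f\equiv0$, require the same of $v\wedge f$.

Fix $k\ge2$. Apply Lemma 2, with condition (a) if $v\wedge f\equiv0$. For every $\rho$ near $1$, the field $f/\rho$ has a $C^k$ eigenfield $w$ near $v$, of frequency $\beta_\rho\ne0$. By (1), $w\wedge f$ has rate $\beta_\rho\rho$. In case (a) we have $w=hf/\rho$ on $B$, and the function $h$ has this rate. In either case,
$$\beta_\rho\rho\in\mathcal A_x\qquad\text{for all }x\in B.$$

Let $X$ be the dense set of recurrent points of $B$ that satisfy Lemma 6. Take $x,x'\in X$ and a nonconstant smooth real function $\chi$. For small $\lambda$, the choices $\rho=1+\lambda\chi$ give uncountably many distinct rates in $E=\operatorname{span}\{1,\chi\}$. By Lemma 6, two of them differ by a nonzero element of $\mathcal C_x\cap\mathcal C_{x'}$. This element cannot be constant. Therefore
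$$\chi-c\in\mathcal C_x\cap\mathcal C_{x'}\qquad\text{for some constant }c.\tag{6}$$

*The forward orbit of $x$ is dense in $B$.* Let $\chi\ge0$ be a bump function at $x'$. Recurrence gives $\chi^t(x')\to\infty$, so $c>0$ in (6). Applying (6) at $x$ shows that the forward orbit of $x$ meets the support of $\chi$.

*The flow is minimal.* Let $F_j$ be the set of $\chi$ for which some $|c|\le j$ satisfies
$$|(\chi-c)^t(x)|\le j\qquad\text{whenever }\operatorname{dist}(S^tx,x)<1/j.$$
These sets are closed, convex and symmetric. By (6), they cover $C^\infty(\mathcal M,\mathbb R)$. By Baire's theorem, one of them is a neighborhood of zero. Hence there is one neighborhood $N_0$ of $x$ such that, for every $\chi$ and a suitable $c$, the integral $(\chi-c)^t(x)$ is bounded over the returns to $N_0$.

Take any neighborhood $N\subset N_0$ of $x$, and a bump function $\chi\ge0$ at $x$ supported in $N$. Again $c>0$. While the orbit is outside $N$, the integral decreases at speed $c$. So the gaps between visits to $N$ are bounded.

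By Birkhoff's criterion, the closure of the forward orbit of $x$ is a minimal set. It contains $B$, and a minimal set with an interior point is open. By connectedness, it equals $\mathcal M$.

*The field is cohomology-free.* Let $u$ be the function near $x$ supplied by (6). Since the orbit of $x$ is dense,
$$u(S^ty)=u(y)+(\chi-c)^t(y)$$
whenever $y$ and $S^ty$ are both near $x$. By minimality, this formula extends $u$ to a $C^k$ solution of $Lu=\chi-c$ on $\mathcal M$. The constant $c$ is unique, and $u$ is unique up to an additive constant. As $k$ was arbitrary, $u$ is smooth.

Finally, suppose that $\beta T\in2\pi\mathbb Z$ for some $T\in\mathcal T$. Apply Lemma 2 with condition (c) to $f/\rho$, for constants $\rho$ near $1$. By (Z), all the numbers $\beta\rho$ lie in the countable set $\mathcal Z$, which is impossible. ∎

### C. Circle symmetries

**Proposition 4.** *Let $f\in\mathcal R$. Let $v$ be a smooth real field with $[f,v]=0$ and $S_v^{2\pi}=\mathrm{id}$ that vanishes at all wandering points. Then $v\equiv0$.*

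*Proof.* Suppose not. If $v\wedge f\equiv0$, then closed orbits of $f$ fill an open set, contrary to their hyperbolicity. Hence $\{v\wedge f\ne0\}$ is a nonempty open subset of $\Omega$.

On this set the least period of $v$ is lower semicontinuous and takes values $2\pi/q$ with $q\in\mathbb N$. It therefore equals its maximum, say $2\pi/q$, on an open subset. Choose a recurrent point $x$ there. The two commuting flows give coordinates
$$|s|<3r,\qquad\theta\in\mathbb R/\tfrac{2\pi}{q}\mathbb Z,\qquad z\in\mathbb R^{n-2},\ |z|<3r,$$
around the $v$-orbit of $x=(0,0,0)$, in which $f=\partial_s$ and $v=\partial_\theta$. Let $N$ be the part where $|s|,|z|<r$.

*Step 1: the perturbation.* Apply Lemma 2 with condition (b), with $k=2$, and with $\delta$ small in terms of this chart. It gives an open neighborhood $\mathcal U$ of $f$. Choose $0<\epsilon_0\le1$ such that $f_\epsilon=f+\epsilon v\in\mathcal U$ for $|\epsilon|\le\epsilon_0$. Put
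$$b=\chi(s)\eta(z)e^{iK\theta},\qquad\rho=1+\kappa\operatorname{Re}b.$$
Here $\chi\not\equiv0$ is a bump function supported in $|s|<r/2$, and $\eta$ is one supported in $|z|<r$ with $\eta(0)=1$. The integer $K$ is a multiple of $q$ such that
$$K\epsilon_0\ge2\|\chi'\|_2/\|\chi\|_2.\tag{7}$$
Finally, $\kappa>0$ is so small that $0<\rho\le2$ and $f_\epsilon/\rho\in\mathcal U$ for all $|\epsilon|\le\epsilon_0$. Each $f_\epsilon/\rho$ then commutes with a $C^2$ field $w$, within $\delta$ of $v$, such that $S_w^{2\pi}=\mathrm{id}$.

*Step 2: the form of $w$.* Exclude the countably many $\epsilon$ with $j\epsilon\in\mathcal Z$ for some integer $j\ne0$. By (1), the bivector $w\wedge f_\epsilon$ is invariant under the flow of $f_\epsilon$. Its $j$th Fourier coefficient under the flow of $v$ therefore has rate $-j\epsilon$ for $f$. By (Z), it vanishes on the chart when $j\ne0$.

So $w\wedge f_\epsilon$ is independent of $s$ and $\theta$, and on the chart
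$$w=u\,f_\epsilon+A(z)\,v+Z(z)\cdot\partial_z .$$
For small $\delta$, the $w$-orbits that start in $N$ stay in $|s|,|z|<2r$. On that region $|u|\le1$, $|A-1|<1/q$ and $2\pi\|DZ\|_\infty<1$.

Along such an orbit $\dot z$ has mean zero, so
$$\max|\dot z|\le2\pi\max|\ddot z|\le2\pi\|DZ\|_\infty\max|\dot z|.$$
Thus $Z=0$ on $N$; this is a weak form of Yorke's period bound [15]. The variable $\theta-\epsilon s$ then advances at the constant speed $A$. Periodicity gives $qA\in\mathbb Z$, so $A=1$.

Since $(w-v)\wedge f_\epsilon$ is invariant, the formula $w=v+uf_\epsilon$ extends along all $f_\epsilon$-orbits through $N$. Equation (1) becomes $f_\epsilon(\rho u)=-v(\rho)$. Consequently,
$$\Big|\int_0^tv(\rho)(S_{f_\epsilon}^sy)\,ds\Big|\le4\qquad\text{whenever }y,\ S_{f_\epsilon}^ty\in N.\tag{8}$$

*Step 3: a contradiction.* Let $x_1=S_f^{-r/2}x$. Take any $t>0$ with $S_f^tx_1\in N\cap\{s=r/2\}$, and put
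$$\varphi(s)=b(S_f^sx_1)\,\mathbf 1_{[0,t]}(s).$$
We have $v(\rho)=\kappa K\operatorname{Re}(ib)$ and $S_{f_\epsilon}^s=S_v^{\epsilon s}\circ S_f^s$. Applying (8) to $y=S_v^\theta x_1$ for all $\theta$ gives
$$\Big|\int e^{iK\epsilon s}\varphi(s)\,ds\Big|\le\frac{4}{\kappa K}\qquad\text{for almost every }|\epsilon|\le\epsilon_0.$$

The function $\varphi$ is a sum of multiples of translates of $\chi$ with disjoint supports. By (7), $\|\varphi'\|_2\le\frac12K\epsilon_0\|\varphi\|_2$. By Plancherel's theorem, at least three quarters of its Fourier energy lies in $[-K\epsilon_0,K\epsilon_0]$. So $\|\varphi\|_2$ is bounded independently of $t$.

But the orbit of $x$ crosses $N$ infinitely often with $\eta(z)\ge1/2$. Hence $\|\varphi\|_2\to\infty$ as $t\to\infty$, a contradiction. ∎

### D. Main theorems

**Theorem 3 (Identification at every sampling period).** *Let $\mathcal M$ be a closed connected manifold of dimension at least two, and let $\mathcal T\subset(0,\infty)$ be countable. Every $f$ in the residual set $\mathcal R$ has the following properties.*

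*(i) Unless $f$ is both minimal and cohomology-free, for every $T>0$ and every smooth $g$,*
$$\boxed{S_g^T=S_f^T\ \Longrightarrow\ g=f.}$$
*In particular, this holds if $f$ has an equilibrium, a closed orbit, or any other non-dense orbit.*

*(ii) In all cases, $f$ has aliases for at most countably many periods, and none of these periods lies in $\mathcal T$.*

*Proof.* Let $g$ be a $T$-alias, decomposed as in Lemma 1. Suppose that $v_j\equiv0$ for all $j\ne0$. Then $g$ commutes with $f$, and $v=\frac T{2\pi}(g-f)$ satisfies $S_v^{2\pi}=S_g^T\circ S_f^{-T}=\mathrm{id}$. By Theorem 1, $v$ vanishes at wandering points. Proposition 4 gives $g=f$, a contradiction.

So $v_j\not\equiv0$ for some $j\ne0$. By Proposition 3, $f$ is minimal and cohomology-free, and $T\notin\mathcal T$. By Proposition 1 and (Z), $2\pi j/T\in\mathcal Z$, which leaves only countably many values of $T$. ∎

Katok's conjecture asserts that a cohomology-free field is smoothly conjugate to a constant Diophantine field on a torus. It is known for closed orientable three-manifolds [16], [17].

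**Corollary 1 (Removing the exception).** *Let $\mathcal M$ be as in Theorem 3. A generic $f$ has no alias at any period in each of these cases:*

1. *$\mathcal M$ has nonzero Euler characteristic;*
2. *Katok's conjecture holds on $\mathcal M$, as it does on orientable three-manifolds;*
3. *$\mathcal M$ has first Betti number at least two, as tori do.*

*Proof.* In the first case every field has an equilibrium.

In the second case, a cohomology-free field is conjugate to a constant field on $\mathbb R^n/\mathbb Z^n$. Adding $T^{-1}\partial_{x_1}$ gives an alias for every $T$. By Theorem 3(ii), such a field is not in $\mathcal R$.

In the third case we show that minimal cohomology-free fields are nowhere dense, using the fibration of [18]. Let $f$ be such a field. Choose $\Theta:\mathcal M\to\mathbb T^2$ representing two independent integral cohomology classes. By solving the cohomological equation, we can arrange that $d\Theta(f)$ is constant.

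The forms $d\Theta_1$ and $d\Theta_2$ are then invariant. A linear combination that vanishes at one point vanishes everywhere, by minimality. So $\Theta$ is a submersion.

A constant field on $\mathbb T^2$ can be approximated by fields with a strictly trapping annulus. Lifting these perturbations gives fields arbitrarily close to $f$ with a proper trapping region. Each of them has a neighborhood containing no minimal field. ∎

**Remark 1.** We have not removed the exception in Theorem 3(i) on all manifolds. Any exceptional $f\in\mathcal R$ would be a counterexample to Katok's conjecture.

## VI. Examples

*a) A limit cycle.* The system $\dot r=r(1-r^2)$, $\dot\theta=-3$ is rotationally symmetric, and its critical sampling period in [3] is $\pi/3$. Small perturbations on the disk $r\le2$ retain a limit cycle. By Theorem 2, a generic such perturbation has no alias at any period.

*b) A stable focus.* The nonpolynomial example of [3] is
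$$\dot x_1=-x_1+\frac{4x_2}{1+x_2^2},\qquad\dot x_2=-x_2-\frac{4x_1}{1+x_2^2}.$$
It satisfies $\frac{d}{dt}|x|^2=-2|x|^2$ and has eigenvalues $-1\pm4i$. Small perturbations on a disk about the origin still have a globally attracting focus. Generic ones therefore have aliases, and prior information such as the spectral bound of [3] is indispensable.

*c) Phase and attitude dynamics.* Corollary 1 applies to $\mathbb T^n$ for $n\ge2$, to the two-sphere and to $SO(3)$. A generic smooth system on these spaces is identifiable at every sampling period, whether its dynamics are regular or chaotic.

## VII. Conclusion

On closed connected state spaces of dimension at least two, generic smooth non-minimal systems have no critical sampling period. Among generic inward-pointing systems on a ball whose limit sets are critical elements, aliasing survives only for a globally attracting equilibrium with a non-real eigenvalue.

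These results assume exact knowledge of the sampled map and smooth competitors, and they give no bound on the effect of noise. The exception of Remark 1 remains open, as does the classification of dissipative systems with arbitrary attractors.
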